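# The Quantogram along Arbitrary Frequencies: Logarithm Laws and Strong Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent random vectors $X_1,X_2,\ldots$ in $R^d$, each with distribution function $F$ and characteristic function $C$. Put $e_t(x)=\exp(i\langle t,x\rangle)$, let $\beta_n=n^{1/2}(F_n-F)$ be the empirical process of the first $n$ vectors, and let $Y_n(t)=\int e_t\,d\beta_n$ be their empirical characteristic process. The Euclidean and maximum norms are written $|\cdot|$ and $\|\cdot\|$. Given a non-empty compact set $S\subset R^d$ and frequencies $t_1,t_2,\ldots\in R^d$, the centralised quantogram is

$$G_n(t)=Y_n(t+t_n),\qquad t\in S. \tag{1.1}$$

It takes values in the space $\mathscr C(S)$ of continuous complex functions with sup-norm $\|\cdot\|_\infty$. The quantogram itself is $Q_n=G_n+n^{1/2}C(\cdot+t_n)$. Our results pass to $Q_n$ whenever the second term tends to zero uniformly on $S$.

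The quantogram goes back to Kendall [10] and Kent [11]. Its strong approximation was studied by Csörgő [5] and Breuer [3] for $d=1$, and by Csörgő [6] in general. The natural conditions for its weak convergence are

$$C(t)\to0,\qquad |t|\to\infty, \tag{1.2}$$

and

$$\int_0\frac{\bar\phi(h)}{h(\log 1/h)^{1/2}}\,dh<\infty, \tag{1.3}$$

where $\bar\phi$ is the non-decreasing rearrangement of $(1-\operatorname{Re}C)^{1/2}$ on $\{\|t\|<1/2\}$. Condition (1.3) is the criterion for weak convergence of $Y_n$ on a cube ([14], [6]). The loglog behaviour of $Y_n$ on a fixed interval was settled by Lacey [12]. For the quantogram, [6] gives a strong approximation when $t_n$ grows like a small power of $n$, and deduces a loglog law from it.

The weak limit of $G_n$ does not depend on how $t_n$ goes to infinity. We ask what the almost sure behaviour of the whole sequence $\{G_n\}$ retains of the frequencies. Let $z_n\in\mathbb Z^d$ be the coordinatewise integer part of $t_n$, and let $Z_n$ be the *set* $\{z_1,\ldots,z_n\}$. The size of the quantogram turns out to be governed by a count of these points, and its closeness to a Gaussian sequence by their additive structure.

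Sect. 2 proves a functional logarithm law under (1.2) and (1.3), for every sequence with $|t_n|\to\infty$. The norming is explicit, and its order lies between $(\log\log n)^{1/2}$ and $(\log n)^{1/2}$. It follows that Theorem 9.2 of [6] is false as stated.

Sect. 3 gives a Gaussian coupling in the maximum norm which remains effective when the dimension is as large as the number of summands.

Sect. 4 contains the main result. Suppose that $F$ has a bounded density which is $O(|x|^{-\alpha})$ for some $\alpha>6d$. Then $G_n$ can be approximated through a Kiefer process with almost sure error $o(1)$ *if and only if the equation $a+b=a'+b'$ has $o(n^3)$ solutions in $Z_n$*. An error $O(1)$ is always attainable. For $t_n=n^\tau e$, with $e\ne0$ and $\tau>0$, strong approximation thus holds for every exponent except $\tau=1$.

Continuous versions of all processes in $t$ are used. The letter $L$ denotes constants which may change from line to line.

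## 2. Logarithm Laws

Let $N_n$ be the number of distinct pairs among

$$([\log_2k],\,z_k),\qquad k=1,\ldots,n,$$

where $\log_2$ is the binary logarithm and $[\cdot]$ is the integer part. Thus $\log_2n<N_n\le n$. Let $\mathscr M$ be the class of functions

$$t\mapsto\int e_t\,g\,dF,\qquad g\text{ complex},\quad\int|g|^2dF\le1.$$

It is convex, symmetric and translation invariant, and its restriction to a compact set is compact in the sup-norm.

**Theorem 2.1.** *Suppose* (1.2) *and* (1.3), *and let $|t_n|\to\infty$. Then almost surely $\{G_n/(\log N_n)^{1/2}:n\ge2\}$ is relatively compact in $\mathscr C(S)$, and its limit points are exactly the restrictions to $S$ of the members of $\mathscr M$.*

If $t_n=n^\tau e$, then $N_n$ is of exact order $n^{\min(\tau,1)}$. Since the largest sup-norm in $\mathscr M$ is 1, we obtain

**Corollary 2.2.** *Under* (1.2) *and* (1.3), *if $t_n=n^\tau e$ with $\tau>0$ and $e\in R^d\setminus\{0\}$, then*

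$$\limsup_{n\to\infty}\frac{\|G_n\|_\infty}{(\log n)^{1/2}}=(\min(\tau,1))^{1/2}\quad\text{a.s.}$$

*Remark 2.3.* Theorem 9.2 of [6] asserts that $Q_n/(\log\log n)^{1/2}$ is relatively compact. Its hypotheses hold for the standard normal $F$ and $t_n=(n^\tau,\ldots,n^\tau)$ with small $\tau$. In that case $Q_n-G_n\to0$, so the sequence is almost surely unbounded by Corollary 2.2. The loglog norming is correct when $\log N_n\sim\log\log n$, for instance when $t_n$ is constant on dyadic blocks. Note also that our constraint on $g$ is stronger than the one defining $\mathscr M_F$ in [6].

Norming by a count of dyadic blocks is familiar from loglog laws along subsequences [20], and norming by $(\log n)^{1/2}$ from arrays with independent rows [9].

We shall repeatedly use Talagrand's inequality, combined with the maximal inequality for identically distributed summands.

**Theorem A** ([19], [15]). *Let $\xi_1,\xi_2,\ldots$ be independent, identically distributed and centred in $\mathscr C(S)$, with $\|\xi_1\|_\infty\le M$ and $\sup_tE|\xi_1(t)|^2\le\sigma^2$. Let $s_k=\xi_1+\dots+\xi_k$. Then for $x\ge1$, with an absolute constant $L$,*

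$$P\Big\{\max_{k\le n}\|s_k\|_\infty>L\big(E\|s_n\|_\infty+\sigma(nx)^{1/2}+Mx\big)\Big\}\le Le^{-x}.$$

For Gaussian summands the same bound holds without the boundedness assumption and without the term $Mx$, by Gaussian concentration.

*Proof of Theorem 2.1.* Number the distinct pairs in order of appearance. Suppose the $k$th pair first appears at the index $n_k$, and let $m_k$ be the power of 2 with $m_k\le n_k<2m_k$. Then $k\le n_k$ and $N_{n_k}=k$. Every $n$ which produces the $k$th pair satisfies

$$N_n\ge k,\qquad m_k\le n<2m_k,\qquad z_n=z_{n_k}. \tag{2.1}$$

In this proof sup-norms are taken over $S'=S+[0,1]^d$, and $u_k$ stands for either of the sequences $z_{n_k}$ and $t_{n_k}$.

*Step 1. Reduction to finite dimension.* Fix $\sigma>0$. Choose a Borel partition $A_1,\ldots,A_r$ of $R^d$ with probabilities $p_a>0$, and points $x_a$, such that

$$\sup_{t\in S'}\sum_a\int_{A_a}|e_t(x)-e_t(x_a)|^2dF(x)\le\sigma^2.$$

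Let $U_n(u)\in\mathbb C^r$ have the coordinates $p_a^{-1/2}\int_{A_a}e_u\,d\beta_n$, and put

$$(\Psi y)(t)=\sum_ap_a^{1/2}y_ae_t(x_a),\qquad y\in\mathbb C^r.$$

The map $\Psi$ has norm at most 1. The correspondence $y_a=p_a^{-1/2}\int_{A_a}g\,dF$ shows that the image of the unit ball under $\Psi$ is within Hausdorff distance $\sigma$ of $\mathscr M$.

By (1.3) and Theorem 3.1 of [6], the central limit theorem holds in $\mathscr C(S')$, so $\sup_nE\|Y_n\|_\infty<\infty$. Symmetrisation and the contraction principle remove the unimodular factors $e_u(X_i)$. Hence $E\|Y_n(u+\cdot)\|_\infty$ is bounded in both $n$ and $u$. Also $E|U_n(u)|\le r^{1/2}$.

The summands of $Y_n(u+\cdot)-\Psi U_n(u)$ are bounded and have variances at most $\sigma^2$. Apply Theorem A with $x=2\log k$, and recall that $k<2m_k$. Almost surely, for large $k$,

$$\max_{m_k\le n<2m_k}\|Y_n(u_k+\cdot)-\Psi U_n(u_k)\|_\infty\le L\sigma(\log k)^{1/2}, \tag{2.2}$$

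with an absolute $L$.

*Step 2. The upper bound.* Trigonometric polynomials are dense in $L_1(F)$, so (1.2) implies

$$\int_{A_a}e_u\,dF\to0,\qquad|u|\to\infty. \tag{2.3}$$

Therefore the covariance matrix of $U_1(u)$, regarded as a vector in $R^{2r}$, tends to one half of the identity.

Let $y\in R^{2r}$ be a unit vector and let $\varepsilon>0$. Cover $[m_k,2m_k)$ by a bounded number of intervals $[n',(1+\varepsilon)n']$ with $n'\ge m_k$. On each of them the maximal form of Bernstein's inequality gives

$$P\Big\{\max_n\langle U_n(u_k),y\rangle>(1+\varepsilon)(\log k)^{1/2}\Big\}\le k^{-1-\varepsilon+o(1)}.$$

Using finite nets of directions, we get

$$\limsup_{k\to\infty}\ \max_{m_k\le n<2m_k}\frac{|U_n(u_k)|}{(\log k)^{1/2}}\le1\quad\text{a.s.} \tag{2.4}$$

Take $u_k=z_{n_k}$. If $n$ produces the $k$th pair, then $G_n$ is a translate of $Y_n(u_k+\cdot)$ by a vector in $[0,1]^d$. Combining (2.1), (2.2) and (2.4), and letting $\sigma\to0$, we find that the distance from $G_n/(\log N_n)^{1/2}$ to $\mathscr M$ tends to zero almost surely.

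*Step 3. The lower bound.* For a unit vector $y$ put $\xi_k=\langle U_{n_k}(t_{n_k}),y\rangle$, so that $E\xi_k^2\to1/2$. Fix a small $\eta>0$. By (2.3) there is an $R$ such that, for large $k$ and $l$, we have $|E\xi_k\xi_l|\le\eta$ unless

$$R^{-1}\le m_k/m_l\le R\quad\text{and}\quad\min_\pm|t_{n_k}\pm t_{n_l}|\le R.$$

For each $k$ this excludes a bounded number of indices $l$, because the pairs are distinct. Hence, for large $M$, the interval $(M,2M]$ contains a set $J$ of at least $M/L$ indices whose mutual covariances are at most $\eta$.

Let $(g_k)_{k\in J}$ be centred Gaussian with the covariance of $(\xi_k)_{k\in J}$. By Slepian's lemma,

$$P\Big\{\max_Jg_k\ge((1-3\eta)\log M)^{1/2}\Big\}\to1.$$

We transfer this by Lindeberg's method with a smooth maximum, as in [4]. With $\lambda=\log M$, the function $\lambda^{-1}\log\sum_J\exp(\lambda x_k)$ is within 1 of $\max_Jx_k$. Its composition with a translate of a fixed smooth step function has third derivative at most $L\lambda^2\|v\|^3$ in any direction $v$. The contribution of $X_i$ to $(\xi_k)_{k\in J}$ has maximum norm at most $L\max(i,M)^{-1/2}$. Replacing these contributions successively by Gaussian ones therefore costs at most

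$$L\lambda^2(\log M)^{3/2}\sum_i\max(i,M)^{-3/2}\to0.$$

So $\max_J\xi_k\ge((1-4\eta)\log M)^{1/2}$ with probability tending to one. It follows that $\limsup\xi_k/(\log k)^{1/2}\ge1$ almost surely.

Let $y$ run through a countable dense set and use (2.4). Every point of the unit sphere is then a limit point of $U_{n_k}(t_{n_k})/(\log k)^{1/2}$.

By (1.2), $F$ has no atoms, so we may split $A_1$ into two sets of positive probability. The old vector $U_n$ is a linear image of the new one, under a map which takes the unit sphere of $\mathbb C^{r+1}$ onto the unit ball of $\mathbb C^r$. Hence every point of that ball is a limit point. Since $N_{n_k}=k$, (2.2) with $u_k=t_{n_k}$ and $\sigma\to0$ completes the proof.

## 3. A Coupling Inequality

For $m$ summands with $p$ coordinates of size $m^{-1/2}$, the couplings of Zhai [21] and of Eldan, Mikulincer and Zhai [7] have root mean square error $(p/m)^{1/2}$ per coordinate, up to logarithms. Lattice examples show that this order cannot be improved in general; see [8] for recent sharp bounds. We need a small error in the maximum norm when $p$ is of order $m$ or larger. It will come from the smallness of the inner product of two independent summands.

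For a finite measure $\nu$ with bounded support in $R^p$, let $\Pi$ be the centred compound Poisson vector with Lévy measure $\nu$. Let $\Gamma$ be centred Gaussian with the same covariance $\Sigma=\int vv^T\,d\nu(v)$.

**Theorem 3.1.** *Let $m,b\ge1$ and $p\le m^{1.01}$. Suppose that $\nu$ has mass at most $m$ and is concentrated on $\{v:|v_i|\le a_i,\ i\le p\}$, where $a_i\le m^{-0.49}$. Assume that*

$$\|\Sigma\|_{\rm op}\le b,\qquad\sum_ia_i^2\Sigma_{ii}\le b,\qquad\max_i\int v_i^4\,d\nu\le b/m, \tag{3.1}$$

$$\iint\langle v,v'\rangle^4\,d\nu(v)\,d\nu(v')\le\delta m. \tag{3.2}$$

*Then for each $0<\varepsilon\le1$ the vectors $\Pi$ and $\Gamma$ can be coupled so that*

$$P\{\|\Pi-\Gamma\|>13\varepsilon+L\delta^{1/8}\}\le Lm^{-1/5},$$

*where $L=L(b,\varepsilon)$.*

It is essential that no power of $\log p$ multiplies $\varepsilon$ or $\delta^{1/8}$, much as in Spencer's theorem [17]. This is due to the next lemma, a non-linear relative of Littlewood's $4/3$ inequality [13]. The idea of cutting off the large part of a vector field and absorbing the remainder comes from Bourgain and Brezis [2].

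For a matrix $A$ write $|A|_r=(\sum|A_{ij}|^r)^{1/r}$. Call $h$ *Lipschitz* if $|h(x)-h(y)|\le\|x-y\|$. For smooth $h$ this means $\sum_i|\partial_ih|\le1$. Let $q$ be the probability density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$, and let $\eta$ have the product density $\bar q=q^{\otimes p}$.

**Lemma 3.2.** *For all $p$ and $\varepsilon>0$ there is a random vector $\xi$ in $R^p$, with $\|\xi\|\le\varepsilon$, such that for every Lipschitz $h$ the function $H(y)=Eh(y+\xi)$ is smooth and*

$$|\nabla^2H(y)|_{4/3}\le L_0/\varepsilon,\qquad y\in R^p.$$

*The constant $L_0$ is absolute.*

*Proof.* By scaling we may take $\varepsilon=2$. Let $\xi=\sum_{k\ge0}2^{-k}\eta^{(k)}$, with independent copies $\eta^{(k)}$ of $\eta$. Let $B$ be the supremum of $|\nabla^2H(y)|_{4/3}$ over $h$ and $y$. It is finite for fixed $p$. The function $H_1(y)=Eh(y+\xi/2)$ is Lipschitz and satisfies

$$|\nabla^2H_1|_{4/3}\le2B,\qquad H(y)=EH_1(y+\eta).$$

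Fix $y$ and put $M=\nabla^2H(y)$. Choose a symmetric $A$ with $|A|_4=1$, $A_{ij}M_{ij}\ge0$ and $\sum A_{ij}M_{ij}=|M|_{4/3}$. Let $r_i=\sum_jA_{ij}^4$, and let $a^i$ be the vector with coordinates $A_{ij}1\{r_j\ge r_i\}$. It has at most $1/r_i$ non-zero coordinates, so $|a^i|\le1$ by the Cauchy–Schwarz inequality. By symmetry,

$$\tfrac12|M|_{4/3}\le\sum_{i,j}a^i_jM_{ij}=\sum_i\int\partial_{a^i}\partial_iH_1(y+x)\,\bar q(x)\,dx. \tag{3.3}$$

For $\gamma>0$ define

$$q_i(x)=\min_{|s|\le\gamma}\bar q(x+sa^i),\qquad g_i(x)=\frac1{2\gamma}\int_{-\gamma}^\gamma q_i(x+sa^i)\,ds.$$

We have $0\le q_i(x+sa^i)\le\bar q(x)$ for $|s|\le\gamma$. Hence $0\le g_i\le\bar q$ and $|\partial_{a^i}g_i|\le\bar q/(2\gamma)$.

Put $\theta_i=1-g_i(\eta)/\bar q(\eta)\in[0,1]$ and $J=\int q'^2/q<\infty$. Then

$$E\theta_i=\int(\bar q-q_i)\le2\gamma\int|\partial_{a^i}\bar q|\le2\gamma J^{1/2}.$$

In the $i$th term of (3.3) write $\bar q=g_i+(\bar q-g_i)$. Integrate by parts in the first part, and use Hölder's inequality in the second. This gives

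$$\tfrac12|M|_{4/3}\le\frac1{2\gamma}+2B\Big(E\sum_{i,j}\theta_i^4A_{ij}^4\Big)^{1/4}\le\frac1{2\gamma}+2B(2\gamma J^{1/2})^{1/4}.$$

Choose $\gamma$ so that the last term is $B/4$. Taking the supremum over $h$ and $y$ yields $B\le2/\gamma$.

*Proof of Theorem 3.1.* Constants may depend on $b$ and $\varepsilon$. We may assume $m^{-0.49}\le\varepsilon$, since otherwise the assertion is trivial for large $L$. Put $\zeta=m^{-0.95}$, so that $\sum a_i^4\le\zeta$.

*Step 1. The test function.* Let $A\subset R^p$ be closed and non-empty; distances are taken in the maximum norm. Let $\varphi(y)$ have the coordinates $\operatorname{sign}(y_i)(|y_i|-4\varepsilon)_+$. Apply Lemma 3.2 to $h(y)=\operatorname{dist}(\varphi(y),A)$, call the result $H_1$, and put $H(y)=EH_1(y+\varepsilon\eta)$. Then

$$|H(y)-\operatorname{dist}(y,A)|\le6\varepsilon. \tag{3.4}$$

Both $H$ and $H_1$ are Lipschitz and obey the bound of the lemma. In particular, if $|v_i|\le a_i$ for all $i$, then

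$$|\partial_v^2H|,\ |\partial_v^2H_1|\le L|vv^T|_4\le L\zeta^{1/2}. \tag{3.5}$$

Call $y$ *good* if $\sum a_i^2y_i^2\le b+1$. In Steps 2 and 3 we fix a good $y$. Put $I=\{i:|y_i|>\varepsilon\}$, and let $v_I$ be $v$ with its coordinates outside $I$ replaced by zero. Then $|v_I|^2\le\sum_Ia_i^2\le L$ on the support of $\nu$. The two smoothings together move each coordinate by at most $2\varepsilon$, so the definition of $\varphi$ gives

$$H(y+w)=H(y+w_I),\qquad\|w\|\le\varepsilon. \tag{3.6}$$

*Step 2. Shifts of the noise.* For $k=1,2,3$ let $\ell_k=(-1)^kq^{(k)}/(k!\,q)$. The variables $\ell_k(\eta_i)$ are centred and have finite fourth moments. Define

$$\Lambda(w)=\prod_i\Big(1+\sum_{k=1}^3(w_i/\varepsilon)^k\ell_k(\eta_i)\Big).$$

The function $q(\cdot-s)$ differs from its cubic Taylor polynomial in $s$ by at most $Ls^4$ in $L_1$. Taking products, we get, for bounded $\Phi$ and $|w_i|\le a_i$,

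$$|E\Phi(\varepsilon\eta+w)-E[\Phi(\varepsilon\eta)\Lambda(w)]|\le L\zeta\sup|\Phi|. \tag{3.7}$$

For real $g\in L_2(\nu)$ and $0\le u\le1$ put

$$R_u(g)=\int g(v)(\Lambda(uv_I)-1)\,d\nu(v).$$

We estimate its $L_4$-norm by Bonami's method [1]. Expanding the fourth power shows that $\|c+\xi\|_4^2\le c^2+4\|\xi\|_4^2$ for a constant $c$ and a centred variable $\xi$. Induction on the number of coordinates, with Minkowski's inequality, then gives

$$\Big\|\sum_kc_k\prod_i\ell_{k_i}(\eta_i)\Big\|_4^2\le\sum_kL^{|k|}c_k^2.$$

Here $k\in\{0,1,2,3\}^I$, $|k|=\sum k_i$ and $\ell_0=1$. For these multi-indices $k!\le2^{|k|}$. Hence, for some $\lambda=\lambda(\varepsilon)$,

$$\|R_u(g)\|_4^2\le\sigma^2(g):=\sum_{k\ne0}\frac{\lambda^{|k|}}{k!}\Big(\int g\,v^k\,d\nu\Big)^2=\iint g(v)g(v')(e^{\lambda\rho}-1)\,d\nu\,d\nu, \tag{3.8}$$

where the sum now runs over all non-zero multi-indices on $I$, and $\rho=\langle v_I,v'_I\rangle$.

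We have $|\rho|\le L$, and $\int\rho^2d\nu(v')\le b|v_I|^2\le L$. The linear term of $e^{\lambda\rho}-1$ contributes $\lambda|\int gv_I\,d\nu|^2\le\lambda b\int g^2d\nu$ to (3.8). The rest is at most $L\rho^2$ in absolute value. Using $2|g(v)g(v')|\le g(v)^2+g(v')^2$, we obtain

$$\sigma^2(g)\le L\int g^2d\nu. \tag{3.9}$$

In particular $\sigma^2(v_iv_j)\le L/m$, by (3.1).

Next, $\iint\rho^4$ is the sum of $(\int v_iv_jv_kv_l\,d\nu)^2$ over $i,j,k,l\in I$. It is therefore at most $\delta m$, by (3.2). Also $\iint\rho^2\le Lm$. Thus

$$\sum_{i,j\in I}\sigma^2(v_iv_j)=\iint\rho^2(e^{\lambda\rho}-1)\le L\iint|\rho|^3\le L\delta^{1/2}m,$$

and consequently

$$\sum_{i,j\in I}\sigma^4(v_iv_j)\le L\delta^{1/2}. \tag{3.10}$$

*Step 3. Two remainders.* For smooth $\Phi$ define

$$\mathscr L\Phi(y)=\int\big[\Phi(y+v)-\Phi(y)-\partial_v\Phi(y)-\tfrac12\partial_v^2\Phi(y)\big]\,d\nu(v).$$

By Taylor's formula and (3.5)–(3.7),

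$$\mathscr LH(y)=\int_0^1(1-u)\,E\sum_{i,j\in I}\partial_i\partial_jH_1(y+\varepsilon\eta)\,R_u(v_iv_j)\,du+O(m\zeta^{3/2}).$$

Hölder's inequality, Lemma 3.2, (3.8) and (3.10) now give

$$|\mathscr LH(y)|\le c+Lm^{-2/5},\qquad\text{where }c=L\delta^{1/8}. \tag{3.11}$$

The second remainder is

$$D(y)=\int\big[(H(y+v)-H(y))^2-(\partial_vH(y))^2\big]\,d\nu(v).$$

Put $g(v)=H(y+v)-H(y)+\partial_vH(y)$, so that $|g|\le2m^{-0.49}$. Factoring the difference of squares and using (3.6) and (3.7), we get

$$D(y)=\int_0^1E\sum_{i\in I}\partial_iH_1(y+\varepsilon\eta)\,R_u(gv_i)\,du+O(m^{0.02}\zeta).$$

Since $H_1$ is Lipschitz, the absolute value of the sum is at most $(\sum_iR_u(gv_i)^4)^{1/4}$. By (3.9), $\sigma^2(gv_i)\le Lm^{0.02}a_i^2$. Therefore

$$|D(y)|\le Lm^{0.01}\zeta^{1/4}\le Lm^{-1/5}. \tag{3.12}$$

*Step 4. Interpolation.* For $0\le\theta\le1$ let $W_\theta$ be the sum of a centred compound Poisson vector with Lévy measure $\theta\nu$ and an independent centred Gaussian vector with covariance $(1-\theta)\Sigma$. The variable $\sum a_i^2W_{\theta,i}^2$ has mean at most $b$ and variance

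$$\theta\int\Big(\sum_ia_i^2v_i^2\Big)^2d\nu+2\sum_{i,j}a_i^2a_j^2\Sigma_{ij}^2\le(b+2b^2)\zeta.$$

Thus $W_\theta$ is good except with probability $L\zeta$.

Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,6\varepsilon]$ and $\chi=1$ on $[7\varepsilon,\infty)$. Put

$$\Phi_\theta=\chi(H-c\theta),\qquad\psi(\theta)=E\Phi_\theta(W_\theta).$$

The operator $\mathscr L$ is the difference of the Poisson and Gaussian generators. Hence $\psi'(\theta)=E[\mathscr L\Phi_\theta-c\chi'](W_\theta)$, where derivatives of $\chi$ are evaluated at $H-c\theta$. Taylor's formula for $\chi$ gives

$$\mathscr L\Phi_\theta-c\chi'=\chi'\,(\mathscr LH-c)+\tfrac12\chi''D+O(m^{-0.47}).$$

At good points this is at most $Lm^{-1/5}$, by (3.11) and (3.12). At every point it is at most $Lm\zeta^{1/2}$, by (3.5) and the trivial bound $|D|\le m^{0.02}$. So

$$\psi'(\theta)\le Lm^{-1/5}+Lm\zeta^{3/2}\le Lm^{-1/5}.$$

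By (3.4), $\psi(0)\le P\{\Gamma\notin A\}$ and $\psi(1)\ge P\{\operatorname{dist}(\Pi,A)>13\varepsilon+c\}$. Therefore

$$P\{\Gamma\in A\}\le P\{\operatorname{dist}(\Pi,A)\le13\varepsilon+c\}+Lm^{-1/5}.$$

This holds for every clos$A$, so Strassen's theorem [18] provides the required coupling.

## 4. Strong Approximation

A Kiefer process $K_F(x,s)$, $x\in R^d$, $s\ge0$, is centred Gaussian with covariance $\min(s,s')[F(x\wedge x')-F(x)F(x')]$. Following [6], put

$$K_n^F(t)=n^{-1/2}\int e_t(x)\,d_xK_F(x,n),\qquad\Delta_n=\sup_{t\in S}|G_n(t)-K_n^F(t+t_n)|.$$

The *additive energy* of a finite set $Z\subset\mathbb Z^d$ is

$$\mathscr E(Z)=\#\{(a,b,a',b')\in Z^4:a+b=a'+b'\}=(2\pi)^{-d}\int_{[0,2\pi]^d}\Big|\sum_{z\in Z}e_z(x)\Big|^4dx.$$

It increases with $Z$ and is at most $(\#Z)^3$. Its fourth root is subadditive under unions. The main result of the paper is

**Theorem 4.1.** *Suppose that $F$ has a density $f$ with*

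$$f(x)\le L(1+|x|)^{-\alpha}\quad\text{for some }\alpha>6d. \tag{4.1}$$

*Then the following are equivalent for an arbitrary sequence $\{t_n\}$ in $R^d$.*

(i) $\mathscr E(Z_n)=o(n^3)$.

(ii) *The sequence $\{X_n\}$ and a Kiefer process can be constructed on one probability space so that $\Delta_n\to0$ a.s.*

(iii) *For some $s\in S$, the sequence $\{X_n\}$ and complex variables $V_n$, with jointly Gaussian real and imaginary parts, can be constructed on one probability space so that $G_n(s)-V_n\to0$ in probability.*

*Whether or not these conditions hold, there is a construction with $\Delta_n=O(1)$ a.s.*

**Corollary 4.2.** *Assume* (4.1), *and let $t_n=n^\tau e$ with $\tau>0$ and $e\in R^d\setminus\{0\}$. Then* (ii) *holds if and only if $\tau\ne1$.*

*Proof.* If $\tau<1$, then $\#Z_n=o(n)$, so (i) holds.

If $\tau=1$, then both $Z_n$ and $Z_n+Z_n$ have cardinality of exact order $n$. The Cauchy–Schwarz inequality gives $\mathscr E(Z_n)\ge(\#Z_n)^4/\#(Z_n+Z_n)\ge n^3/L$.

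Let $\tau>1$. By Theorem 2 of Robert and Sargos [16], the inequality $|k_1^\tau+k_2^\tau-k_3^\tau-k_4^\tau|\le L$ has $O(m^{2+\varepsilon}+m^{4-\tau+\varepsilon})$ solutions in integers from $(m,2m]$, for every $\varepsilon>0$. This is $o(m^3)$, and subadditivity over dyadic blocks gives (i).

*Remark 4.3.* Even for $t_n=ne$, each $G_n(s)$ by itself is asymptotically Gaussian. The obstruction lies in the joint law of the sequence.

*Remark 4.4.* Theorem 4.1 removes all restrictions on the growth of $t_n$ from Proposition 8.2 of [6]. It gives no rate, and (4.1) is stronger than the tail condition there; in particular, non-normal stable laws are not covered. We make no claim that the exponent $6d$ is best possible.

*Proof of Theorem 4.1.* Clearly (ii) implies (iii). Both remaining implications use the following expansion. Constants may depend on $F$, $S$ and $d$.

Let $S'=S+[0,1]^d$. Choose $\vartheta>0$ and a smooth function equal to 1 on $S'$, with compact support in $(-\pi/\vartheta,\pi/\vartheta)^d$. Multiply $e_t(x)$ by this function of $t$ and expand in a Fourier series. This gives

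$$e_t(x)=\sum_{j\in\mathbb Z^d}\psi_j(x)\,e_t(\vartheta j),\qquad t\in S', \tag{4.2}$$

where $\psi_j(x)=\psi(x-\vartheta j)$ and $\psi$ is a Schwartz function. Put $\pi_j=(1+|j|)^{-\alpha}$. The rapid decrease of $\psi$ and (4.1) imply

$$\sum_j|\psi_j(x)|\le L,\qquad\sum_{k\in\mathbb Z^d}(|\psi_j|f)(x+2\pi k)\le L\pi_j. \tag{4.3}$$

Hence, by Parseval's identity,

$$\int\Big|\psi_j\sum_{z\in\mathbb Z^d}c_ze_z\Big|^2dF\le L\pi_j\sum_z|c_z|^2. \tag{4.4}$$

*Part 1:* (i) *implies* (ii), *and the last assertion.* Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process independent of $\{X_i\}$. For an interval $I=(s,s']$ and a bounded function $g$ write

$$P(I,g)=\sum_{\tau_i\in I}\Big(g(X_i)-\int g\,dF\Big),\qquad K(I,g)=\int g\,d_x[K_F(x,s')-K_F(x,s)].$$

We couple these processes separately on each block $(m,2m]$, where $m$ is a large power of 2.

*The coordinates.* Choose $d'>d$ with $\alpha>4d'+2d$, and let $\omega_j=(1+|j|)^{d'}$. Then

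$$\sum_j\omega_j^{-1}<\infty,\qquad\sum_j\omega_j^2\pi_j^{1/2}<\infty. \tag{4.5}$$

Let $c>0$ be small. For integers $l$ with $-c\log_2m\le l\le\log_2m$ define a family $\mathscr P_l$ of pairs $(I,z)$, and a weight $w_l$, as follows.

- Let $l\ge0$. For $m<n\le2m$, the binary expansion of $n-m$ splits $(m,n]$ into dyadic intervals of different lengths. If one of them, $I$, has length $2^{-l}m$, put $(I,z_n)$ into $\mathscr P_l$. Take $w_l=(1+l)^2$.
- Let $l<0$. The family $\mathscr P_l$ consists of the pairs $((m,2m],z)$ with $z\in Z_{2^{|l|+1}m}$. Take $w_l=2^{-7|l|/16}$.

Write $l^+$ and $l^-$ for the positive and negative parts of $l$. Then $\#\mathscr P_l\le2^{l^-+1}m$. The distinct intervals occurring in $\mathscr P_l$ are disjoint and have length $2^{-l^+}m$.

Let $v(s,x)$ be the vector of the real and imaginary parts of

$$m^{-1/2}w_l\,\omega_j\,1_I(s)\Big(\psi_j(x)e_z(x)-\int\psi_je_z\,dF\Big),\qquad(I,z)\in\mathscr P_l,\quad|j|\le m^c.$$

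Let $\nu$ be the image under $v$ of the measure $ds\,dF(x)$ on $(m,2m]\times R^d$. It has mass $m$. The vectors $\Pi$ and $\Gamma$ of Theorem 3.1 are then formed from the correspondingly weighted variables $P(I,\psi_je_z)$ and $K(I,\psi_je_z)$.

*The conditions of Theorem 3.1.* We may take $a_i=Lm^{-1/2}w_l\omega_j$. For small $c$ and large $m$ we have $p\le m^{1.01}$ and $a_i\le m^{-0.49}$.

Consider the group of coordinates with given $l$ and $j$. By (4.4), its covariance matrix has norm at most $Lw_l^22^{-l^+}\omega_j^2\pi_j$. The norm of $\Sigma$ is at most the sum of these norms. The contribution of the group to $\sum a_i^2\Sigma_{ii}$ is at most

$$Lw_l^4\,2^{l^--l^+}\omega_j^4\pi_j,$$

and the same expression bounds $m\int v_i^4d\nu$ for each of its coordinates. Both bounds are summable in $l$ and $j$. Thus (3.1) holds with $b$ independent of $m$.

Put $\delta_m=\sup_{n\ge m}\mathscr E(Z_n)/n^3\le1$. Before centring, the contribution of the group to $\langle v(s,x),v(s',x')\rangle$ is the real part of

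$$m^{-1}w_l^2\omega_j^2\,\psi_j(x)\overline{\psi_j(x')}\sum_{(I,z)\in\mathscr P_l}1_I(s)1_I(s')e_z(x-x').$$

For each $I$, the set of $z$ which occur has energy at most $\delta_m(2^{l^-+1}m)^3$. By (4.3), the integral of the fourth power of this contribution is at most

$$Lw_l^8\omega_j^8\pi_j^2\,2^{3l^--l^+}\delta_mm.$$

Centring in $x$ and $x'$ multiplies the $L_4$-norm by at most 4. Now $\sum_lw_l^22^{(3l^--l^+)/4}<\infty$. So (4.5) and Minkowski's inequality give (3.2) with $\delta=L\delta_m$.

*The construction.* Apply Theorem 3.1 with $\varepsilon=\varepsilon_m$. Extend the coupling of $\Pi$ and $\Gamma$, by means of regular conditional distributions, to a coupling of the marked Poisson process and the increments of $K_F$ on the block. Do this independently on the different blocks, using any coupling on the initial time interval. The marks in order of arrival give $\{X_i\}$, and the Gaussian increments give a Kiefer process.

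In general take $\varepsilon_m=1$. Under (i), let $\varepsilon_m\to0$ so slowly that $L(b,\varepsilon_m)\delta_m^{1/8}\to0$ and $L(b,\varepsilon_m)\le m^{1/10}$ for large $m$. By the Borel–Cantelli lemma, almost surely for all large $m$ and all the chosen coordinates,

$$|P(I,\psi_je_z)-K(I,\psi_je_z)|\le r_m\,m^{1/2}w_l^{-1}\omega_j^{-1}. \tag{4.6}$$

Here $r_m$ is a bounded deterministic sequence, which tends to zero under (i).

*The error.* Expand $e_{t+t_n}=e_{z_n}e_{t+t_n-z_n}$ by (4.2). Consider the part of this series with $|j|\ge J$, and let $\rho_J=\sum_{|j|\ge J}\pi_j^{1/2}$. This part is bounded, by (4.3). By (4.4), a centred sum of it over $k$ observations has expected sup-norm at most $L\rho_Jk^{1/2}$, and each summand has variance at most $L\rho_J^2$. By Theorem A, this sum and all its partial sums have norm at most

$$L\big(\rho_J(k\log n)^{1/2}+\log n\big), \tag{4.7}$$

except with probability $O(n^{-2})$. The same is true of the Gaussian sums.

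Let $m_0$ be the largest power of 2 not exceeding $n^{1-c/2}$. By (4.7), each of the following is almost surely $o(n^{1/2})$, uniformly in $t\in S$:

- the difference $n^{1/2}G_n(t)-P((0,n],e_{t+t_n})$, which eventually involves at most $n^{2/3}$ observations adjacent to the $n$th;
- the contributions of the time interval $(0,m_0]$ to $P$ and $K$;
- the contributions of the indices $|j|\ge n^{c/2}$ to $P$ and $K$.

Let $M<n\le2M$, with $M$ a power of 2. For large $n$, all remaining terms are covered by (4.6). The interval $(M,n]$ uses at most one pair from each family with $l\ge0$ on the block $(M,2M]$. An earlier block, with $m=2^{-k}M\ge m_0$, uses the pair $((m,2m],z_n)\in\mathscr P_{-k}$. Therefore

$$\Delta_n\le o(1)+\sup_{m\ge m_0}r_m\ \sum_j\omega_j^{-1}\Big(\sum_{l\ge0}(1+l)^{-2}+\sum_{k\ge1}2^{-k/16}\Big)\quad\text{a.s.}$$

This is $O(1)$ always, and $o(1)$ under (i).

*Part 2:* (iii) *implies* (i). Let $m$ be a power of 2 and let $Z=\{z_n:m<n\le2m\}$. By subadditivity it suffices to prove that $\mathscr E(Z)=o(m^3)$.

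For each $z\in Z$ choose $n(z)\in(m,2m]$ with $z_{n(z)}=z$, and put $u_z=s+t_{n(z)}$. Then $u_z-z\in S'$. So (4.2), (4.4) and Minkowski's inequality give

$$\int\Big|\sum_{z\in Z}c_ze_{u_z}\Big|^2dF\le L\sum_z|c_z|^2. \tag{4.8}$$

For $x\in R^d$ define

$$T_x=m^{-1}\sum_{z\in Z}n(z)^{1/2}G_{n(z)}(s)\,e_{u_z}(-x),$$

and define $T'_x$ in the same way from the variables $V_n$.

The $G_n(s)$ have bounded moments of every order. So do the $V_n$, being Gaussian and tight. Hence $E|G_n(s)-V_n|^2\to0$, and (4.8) yields

$$\int E|T_x-T'_x|^2\,dF(x)\to0,\qquad m\to\infty. \tag{4.9}$$

On the other hand $T_x=\sum_{i\le2m}(\xi_i-E\xi_i)$, with the independent variables

$$\xi_i=m^{-1}\sum_{z:\,n(z)\ge i}e_{u_z}(X_i-x).$$

Here $|\xi_i|\le1$, and $E|\xi_i|^2\le L/m$ by (4.8). By Rosenthal's inequality, $E|T_x|^6\le L$ uniformly in $x$ and $m$.

For a complex variable $T$, with $\tilde T=T-ET$, consider the fourth cumulant

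$$\kappa(T)=E|\tilde T|^4-2(E|\tilde T|^2)^2-|E\tilde T^2|^2.$$

It is additive over independent summands and vanishes for Gaussian variables.

If $E|T_x-T'_x|^2\le1$, then the Gaussian variable $T'_x$ also has a bounded sixth moment. Interpolating between the second and sixth moments, we see that $\kappa(T_x)=\kappa(T_x)-\kappa(T'_x)$ is small whenever $E|T_x-T'_x|^2$ is small. As $\kappa(T_x)$ is bounded, (4.9) implies

$$\int\kappa(T_x)\,dF(x)\to0.$$

We have $\kappa(\xi_i)\ge\frac18E|\xi_i|^4-Lm^{-2}$ for every $i$. For $i\le m$ the sum defining $\xi_i$ extends over all of $Z$. Thus

$$\int\kappa(T_x)\,dF(x)\ge\frac1{8m^3}\sum_{a,b,a',b'\in Z}|C(u_a+u_b-u_{a'}-u_{b'})|^2-\frac Lm. \tag{4.10}$$

The sum on the right is therefore $o(m^3)$.

Finally, choose an integer $R$ such that $|C(u)|\ge1/2$ for $\|u\|\le2/R$. Let $r(w)$ be the number of pairs $(a,b)\in Z^2$ with $a+b=w$. For these pairs the points $u_a+u_b$ lie in one cube of side 2. Divide that cube into $R^d$ equal cubes. By the Cauchy–Schwarz inequality, at least $r(w)^2/R^d$ ordered couples of such pairs fall into a common small cube. So the sum in (4.10) is at least

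$$\frac1{4R^d}\sum_wr(w)^2=\frac{\mathscr E(Z)}{4R^d}.$$

Hence $\mathscr E(Z)=o(m^3)$, and the theorem is proved.

## References

1. Bonami, A.: Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier **20**, 335–402 (1970)
2. Bourgain, J., Brezis, H.: On the equation div $Y=f$ and application to control of phases. J. Amer. Math. Soc. **16**, 393–426 (2003)
3. Breuer, P.: A strong approximation for some non-stationary complex Gaussian processes. Preprint (1979)
4. Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximation of suprema of empirical processes. Ann. Statist. **42**, 1564–1597 (2014)
5. Csörgő, S.: On the quantogram of Kendall and Kent. J. Appl. Probability **17**, 440–447 (1980)
6. Csörgő, S.: Multivariate empirical characteristic functions. Z. Wahrscheinlichkeitstheorie verw. Gebiete **55**, 203–229 (1981)
7. Eldan, R., Mikulincer, D., Zhai, A.: The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probability **48**, 2494–2524 (2020)
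8. Fang, X., Su, Z.-Y., Wang, J., Wang, X.: Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354 (2026)
9. Hu, T.-C., Weber, N.C.: On the rate of convergence in the strong law of large numbers for arrays. Bull. Austral. Math. Soc. **45**, 479–482 (1992)
10. Kendall, D.G.: Hunting quanta. Phil. Trans. Roy. Soc. London **A 276**, 231–266 (1974)
11. Kent, J.T.: A weak convergence theorem for the empirical characteristic function. J. Appl. Probability **12**, 515–523 (1975)
12. Lacey, M.T.: Laws of the iterated logarithm for the empirical characteristic function. Ann. Probability **17**, 292–300 (1989)
13. Littlewood, J.E.: On bounded bilinear forms in an infinite number of variables. Quart. J. Math. **1**, 164–174 (1930)
14. Marcus, M.B.: Weak convergence of the empirical characteristic function. Ann. Probability **9**, 194–201 (1981)
15. Montgomery-Smith, S.J.: Comparison of sums of independent identically distributed random vectors. Probab. Math. Statist. **14**, 281–285 (1993)
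16. Robert, O., Sargos, P.: Three-dimensional exponential sums with monomials. J. Reine Angew. Math. **591**, 1–20 (2006)
17. Spencer, J.: Six standard deviations suffice. Trans. Amer. Math. Soc. **289**, 679–706 (1985)
18. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. **36**, 423–439 (1965)
19. Talagrand, M.: New concentration inequalities in product spaces. Invent. Math. **126**, 505–563 (1996)
20. Weber, M.: The law of the iterated logarithm on subsequences – characterizations. Nagoya Math. J. **118**, 65–97 (1990)
21. Zhai, A.: A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields **170**, 821–845 (2018)
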